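# Primal AlgaeDICE: Limits of Policy Gradient from a Critic Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy policy gradient methods usually model both values and distribution corrections. Primal AlgaeDICE (Nachum et al., 2019b) models only a critic, whose Bellman residual encodes the correction through a convex function $f_*$. We determine when a correctly specified critic class is enough, allowing any estimator, arbitrarily much data, and $k$ independent next states per logged state-action pair. If $f_*$ is not a polynomial of degree at most $k$ on the relevant interval, the worst-case errors of gradient estimation and policy selection stay positive. Thus one next state never suffices, and two suffice only for quadratic regularizers. For $f_*(x)=|x|^p/p$, the errors vanish exactly when $p$ is an integer and $k\ge p$. For every non-integer $p$ we prove matching bounds for large $k$, including the dependence on horizon and coverage. The selection error decays as $k^{-2p}$ and the gradient error as $k^{-\min\{p,\,2p-2\}}$. For $p>2$, the latter is polynomially larger than the error of approximating $f_*'$ by polynomials, because the flow equations of an MDP can amplify that error.

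## 1 Introduction

Reinforcement learning from logged data must account for the mismatch between the data distribution and the occupancy of the policy being trained. A common remedy is to learn the ratio of the two. This needs a function class for the ratio in addition to the one used for values.

AlgaeDICE suggests that the second class may be unnecessary. It regularizes the return with an $f$-divergence and writes the result as a minimum over one function $\nu$. Applying $f_*'$ to the scaled Bellman residual of the minimizer returns the ratio, so this one function determines the on-policy gradient.

The difficulty is that the residual is a conditional expectation inside a nonlinear function. Nachum et al. (2019b) point out this *double sampling* problem. Their Fenchel objective avoids it by restoring a model of the ratio, while their continuous control experiments keep the primal objective and accept the bias. Among the choices $f_*(x)=|x|^p/p$, they report that $p=1.5$ typically works best.

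In this work, we ask whether any estimator can succeed with the critic class alone. We grant the classical cure for double sampling in a generous form, with $k$ next states per logged pair. We then study the *error floor*: the minimax error that remains when the dataset grows and the state space may be arbitrarily large.

The floor is positive for every $k$ unless $f_*$ is a polynomial on the relevant interval, and we find its order for the power family. For example, with $p=1.5$, horizon $H$ and ratio bound $W$, a small gradient error $\epsilon$ requires $\Theta(HW/\epsilon)$ next states per pair. With $p=2$, two next states give any accuracy.

## 2 Background

Consider a finite MDP with deterministic rewards $r\in[-1,1]$, discount $\gamma$ and horizon $H=1/(1-\gamma)$. For a policy $\pi$, let $P$ be its transition kernel on state-action pairs, $d^\pi$ its normalized occupancy, and $\mathbb E_0$ the expectation over its initial pair. For every function $h$,

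$$(1-\gamma)\,\mathbb E_0h=\mathbb E_{d^\pi}[h-\gamma Ph].\tag{1}$$

We write $\mathbb E$ for expectation under the data distribution $d^{\mathcal D}$, $w=d^\pi/d^{\mathcal D}$ for the ratio, and $\|\cdot\|_\pi$ for the norm of $L^2(d^\pi)$.

Let $f$ be convex with conjugate $f_*$, and put $g=f_*'$. The regularized return is

$$J(\pi)=\mathbb E_{d^\pi}r-\alpha\,\mathbb Ef(w).$$

For a critic $\nu$ and a function $F:\mathbb R\to\mathbb R$, define

$$x_\nu=\frac{r+\gamma P\nu-\nu}{\alpha},\qquad J_F(\pi,\nu)=(1-\gamma)\,\mathbb E_0\nu+\alpha\,\mathbb EF(x_\nu).$$

Theorems 1 and 2 of Nachum et al. (2019b) give $J(\pi)=\min_\nu J_{f_*}(\pi,\nu)$, with minimizer $\nu_\pi$ the unique solution of

$$\nu_\pi=r-\alpha f'(w)+\gamma P\nu_\pi.\tag{2}$$

Its residual $x^*=x_{\nu_\pi}$ satisfies $g(x^*)=w$. Along a one-parameter family of policies with score $\psi=\partial_\theta\log\pi_\theta$, the same theorems give

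$$G:=\partial_\theta J(\pi_\theta)=\mathbb E_{d^\pi}[\nu_\pi\psi].$$

## 3 Error Floors via Hidden Types

This section explains the argument informally. Section 4 gives the statements and Appendix A the proofs.

### 3.1 What $k$ Next States Reveal

Each next state gives an unbiased estimate of $x_\nu$. Products of these estimate any polynomial in $x_\nu$ of degree at most $k$. Our upper bounds replace $f_*$ by such a polynomial. It must be accurate where the true residual lies, and also large wherever a wrong critic could exploit its inaccuracy.

Conversely, take a block of states so large that none is seen twice, and give each state a hidden type that determines its transitions. The data then reveal only $k$ moments of the transition probabilities across the block.

### 3.2 Respecting the Flow Equations

Matching moments does not by itself give a lower bound. By (2), the residual at a state fixes how often the policy visits it. That changes the occupancy downstream, hence the critic downstream, hence the original residual.

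Our constructions solve this loop exactly. One next state shows which of two destinations a hidden state feeds, leaving $k-1$ to measure its weight $g(x^*)$. The learner therefore cannot resolve an occupancy imbalance comparable to the error of approximating $g$ in degree $k-1$. For $g(x)=x^{p-1}$ with non-integer $p$, that error has order $k^{-2(p-1)}$.

### 3.3 Amplification

The imbalance comes with a gap of order $k^{-2}$ between the residuals of the two destinations. We add *relays*, each of which roughly doubles the imbalance and halves the gap. Their losses are summable, so the product of imbalance and gap stays of order $k^{-2p}$.

When $p>2$, the imbalance starts out smaller than the gap. A chain of $O(\log k)$ relays then raises it to $k^{-p}$.

## 4 A Minimax View of Primal AlgaeDICE

Fix a ratio bound $W$, and let $I=[f'(0),f'(W)]$ and $B=\max_{x\in I}|x|$.

**Assumption 1 (Regularizer).** The function $f:\mathbb R\to\mathbb R$ is convex and continuously differentiable. Its conjugate is strictly convex, and $g$ is continuous with range containing $[0,W]$.

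**Assumption 2 (Parameters).** We have $1/2\le\gamma<1$, $W\ge8$ and $0<\alpha B\le1/16$.

**Assumption 3 (Coverage).** The distribution $d^{\mathcal D}$ has full support, and $w\le W$ for each policy considered.

**Assumption 4 (Realizable critic).** The learner is given a class $\mathcal V$ of at most $N$ functions that contains $\nu_\pi$ for each policy considered. Here $N\ge4$ is fixed.

The learner knows $f,\alpha,\gamma,W$. It receives $n$ initial states and $n$ independent tuples $(s,a,r,s'_1,\dots,s'_k)$, where $(s,a)\sim d^{\mathcal D}$ and the next states are conditionally independent. We study two tasks.

- **Gradient estimation.** Given $\pi$ and a score with $|\psi|\le1$, output $\hat G$. The loss is $|\hat G-G|$.
- **Policy selection.** Given a set $\Pi$ of at most $N$ policies, output $\hat\pi\in\Pi$. The loss is $\max_{\pi\in\Pi}J(\pi)-J(\hat\pi)$.

For each task, take the minimax expected loss over all finite instances satisfying the assumptions. It is nonincreasing in $n$. We call its limit $\mathrm{Err}(k)$ for gradient estimation and $\mathrm{Reg}(k)$ for selection.

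Our first theorem covers every regularizer.

**Theorem 1.** *If $f_*$ does not agree on $I$ with a polynomial of degree at most $k$, then*

$$\mathrm{Err}(k)\ge c,\qquad \mathrm{Reg}(k)\ge c\,\alpha(1-\gamma),$$

*where $c>0$ depends only on $f,W,k$. Moreover, for every $f$ we have $\mathrm{Reg}(1)\ge1/64$, and $\mathrm{Reg}(k)\le C(f,W)\,\alpha$ for $k\ge2$.*

The degree condition cannot be improved.

**Theorem 2.** *Let $p\ge2$ be an integer, and let $f_*$ be either a polynomial of degree $p$ or $|x|^p/p$. Each of $\mathrm{Err}(k)$ and $\mathrm{Reg}(k)$ is zero if and only if $k\ge p$.*

The remaining powers have positive floors for every $k$. Below, $\asymp$ and $\lesssim$ hide constants that depend only on $p$.

**Theorem 3.** *Let $f_*(x)=|x|^p/p$ with $p>1$ not an integer, and put $\tau=HW/k^{2(p-1)}$. There is $\tau_0(p)>0$ such that, whenever $\tau\le\tau_0(p)$,*

$$\mathrm{Err}(k)\asymp\begin{cases}HW\,k^{-2(p-1)},&1<p<2,\\[2pt](HW)^{p/(2p-2)}\,k^{-p},&p>2,\end{cases}\qquad\quad \mathrm{Reg}(k)\asymp\alpha\,W^{p/(p-1)}k^{-2p}.$$

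**Remark (small $\alpha$).** Weakening the regularizer reduces the selection floor once two next states are available. The gradient lower bounds do not depend on $\alpha$.

**Remark (Fenchel AlgaeDICE).** In our hard instances the critic is one of at most four known functions, but the ratio depends on a hidden permutation of the states. A small class containing the ratio, as the Fenchel objective would use, therefore supplies information that the critic class lacks.

**Remark (scope).** The lower bounds use stochastic transitions and independent tuples, so they do not conflict with success on deterministic benchmarks. Gradient estimation assumes realizability only at the current policy. The upper bounds concern the limit in $n$, and our estimators may need $n$ exponential in $k$.

## 5 Related Work

Double sampling goes back to Baird (1995). Duan, Jin and Li (2021) prove that the squared Bellman error can be minimized with two next states, while one next state forces a dependence on the number of states. Our results concern every $k$. They show that a second next state removes the obstacle for the AlgaeDICE objective only when it is quadratic.

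The closest lower bound is that of Foster et al. (2022), who show that value realizability and coverage do not suffice with one next state. We borrow their device of hiding types in a large block, and our bound on $\mathrm{Reg}(1)$ adapts their construction to equation (2). Their critic has zero Bellman residual, so two next states let the learner test it by residual minimization. Lower bounds for $k\ge2$ need a different construction.

Positive results under realizability typically model a weight function (Uehara et al., 2020; Huang and Jiang, 2022). Van der Laan and Kallus (2026) show that a realizable ratio class alone suffices for evaluation, and that adding a value class permits value-function estimation. Kallus and Uehara (2020) estimate the gradient consistently from consistent ratios and values. Theorem 1 shows that encoding the ratio in a residual cannot replace modeling it.

Pairing polynomial estimators with moment-matching priors is standard in functional estimation (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016), including with few observations per unit (Tian et al., 2017). Hu et al. (2020) study inner sample sizes for nested objectives. The approximation rate for powers, and the use of integral formulas with Chebyshev nodes, are classical (Bernstein, 1938). Our additions are the exact embeddings into the flow equations, the relay chain, and estimators that match them.

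## 6 Conclusion

The primal AlgaeDICE critic determines the policy gradient, but a class containing it need not make the gradient learnable. With a fixed number of next states, learnability forces $f_*$ to be a polynomial on $I$. For the power family, we have found the exact threshold and the order of the remaining error. The corresponding questions for trajectory data and for $\gamma=1$ remain open.

# Appendix

## A Proof Details

For the power family we write $\beta=p-1$. Then $I=[0,B]$, $B^\beta=W$, and $g(x)=x^\beta$ on $I$. The Chebyshev polynomial of degree $k$ is $T_k$.

### A.1 Hidden Blocks

Our MDPs consist of *visible* states and *blocks*, each block being a finite set of *types*. We describe a type as one state, then replace it by copies that share its data mass and incoming probability equally. Copying preserves ratios, critics, $J$ and $G$. A *coarse tuple* is a data tuple in which each copy is replaced by the name of its block.

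**Lemma 1.** *Take two such MDPs with the same visible states, blocks, visible initial state, policies and scores, both satisfying Assumption 3. Suppose the policies, scores and critics do not vary across the states of a block. Suppose also that the laws of a coarse tuple are within total variation $\epsilon$. Then, at sample size $n$:*

1. *The minimax gradient loss is at least $(1-n\epsilon)|G_1-G_2|/2$.*
2. *If $J(\pi)-J(\pi')$ equals $\Delta>0$ in one MDP and $-\Delta$ in the other, the minimax selection loss is at least $(1-n\epsilon)\Delta/2$.*

*Proof.* Let $\mathcal V$ consist of the at most four critics involved. Give each block the same size in both MDPs, with at least $m$ copies of each type. Permute the state names within each block uniformly at random. This leaves $\mathcal V$, the policies and the scores unchanged.

The data contain at most $n(k+1)$ occurrences of copies. Given their types, these are independent and uniform, so they are distinct except with probability $n^2(k+1)^2/m$. When they are distinct, their permuted names are uniformly random distinct names, whatever the unpermuted data.

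Each data law is therefore within $n^2(k+1)^2/m$ of the law obtained by attaching random distinct names to the coarse tuples. Apply Le Cam's two-point bound and let $m\to\infty$. ∎

All constructions use actions $\pm1$, an initial state $s_0$, and absorbing states $\oplus,\ominus$. A state's data mass is split equally between its two actions. The other states have total mass at most $1/4$, and $s_0,\oplus,\ominus$ share the rest equally. Ratios at these three states are therefore at most $8$. Unspecified rewards are zero. Put $\varkappa=\alpha/(\gamma H)$, so that $\varkappa B\le1/16$.

### A.2 The Gradient Construction

A *network* has pairs of visible states $y_j^\pm$, $0\le j\le L$, and some blocks. Each state $y=y_j^\pm$ has data mass $d_j>0$ and an intended residual $x_y\in I$.

Each type $t$ has a mass $d_t>0$, an intended residual $x_t\in I$, and a number $u_t\in[-B,B]$. Under either action it moves to $y$ with probability $P_t(y)$, where $|P_t|:=\sum_yP_t(y)\le1/2$. It moves to $\oplus,\ominus$ with probabilities $(1-|P_t|)/2\pm\varkappa u_t$. We require four conditions.

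- **(N1)** The quantity $x_t-u_t+\gamma\sum_yP_t(y)x_y$ is constant on each block.
- **(N2)** The quantity $e_j=d_jg(x_{y_j^\pm})-\gamma\sum_td_tg(x_t)P_t(y_j^\pm)$ is nonnegative and independent of the sign.
- **(N3)** Over all types and states $y$, the masses $d$ sum to at most $1/4$, and the intended occupancies $d\,g(x)$ sum to at most $(1-\gamma)/2$.
- **(N4)** For a type drawn by data mass from any one block, the law of $k$ next states is invariant under exchanging $y_j^+$ and $y_j^-$ for all $j$ simultaneously.

**Lemma 2.** *Every network gives $\mathrm{Err}(k)\ge\frac{\gamma H}{2}\,d_0\,|g(x_{y_0^+})-g(x_{y_0^-})|$.*

*Proof.* From $s_0$, move to $t$ with probability $d_tg(x_t)/(\gamma(1-\gamma))$, to each of $y_j^\pm$ with probability $e_j/(\gamma(1-\gamma))$, and otherwise to $\ominus$. This is possible by (N3) and $\gamma\ge1/2$. From each $y$, action $+1$ leads to $\oplus$ and action $-1$ to $\ominus$.

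Let $\pi$ be uniform. The ratio is $g(x_t)$ at $t$ and, by (N2), $g(x_y)$ at $y$. Give $\oplus,\ominus$ the rewards $\pm\frac12+\alpha f'(w)$, using their own ratios. Solving (2) gives $\nu_\pi=\pm H/2$ at these two states, and

$$\nu_\pi(y,a)=-\alpha x_y+\frac{a\gamma H}{2},\qquad \nu_\pi(t,a)=-\alpha\Big(x_t-u_t+\gamma\sum_yP_t(y)x_y\Big).$$

By (N1), the critic is constant on blocks.

Set $\pi_\theta(a\mid y_0^\pm)=(1\pm\theta a)/2$, with $\pi_\theta$ uniform elsewhere. At $\theta=0$,

$$G=\frac{\gamma H}{2}\,d_0\big(g(x_{y_0^+})-g(x_{y_0^-})\big).$$

Form a second MDP by exchanging the roles of $y_j^+$ and $y_j^-$ for all $j$, keeping $\pi_\theta$ fixed. Its gradient is $-G$. The coarse tuples have the same law, by (N4) and the symmetry of the remaining transitions. Apply Lemma 1. ∎

**Sources.** Let $\lambda_\pm$ be finitely supported probability measures on $I$ whose moments agree up to order $k-1$. Let $c>0$ satisfy $c+\operatorname{supp}\lambda_-\subset I$, and put

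$$m_+=\int g(u)\,d\lambda_+,\qquad m_-=\int g(u+c)\,d\lambda_-.$$

A *source* of mass $q$ and strength $\rho\le1/2$, attached to pair $j$, is a block with types $(u,\pm)$ of mass $q\lambda_\pm(u)/2$. Type $(u,\pm)$ has $u_t=u$ and $P_t=\rho\,\delta_{y_j^\pm}$. The residuals are $x_{(u,+)}=u$ and $x_{(u,-)}=u+c$. For this block, (N1) reads

$$c=\gamma\rho\,(x_{y_j^+}-x_{y_j^-}).\tag{3}$$

A source satisfies (N4). A sequence of next states containing both $y_j^+$ and $y_j^-$ has probability zero, and one containing neither is fixed by the exchange. Any other sequence and its image have probabilities $\frac12\int h\,d\lambda_\pm$, for one polynomial $h$ of degree at most $k-1$. These are equal.

Suppose $4c\le f'(m_+)-f'(m_-)$. Take $L=0$ and a single source, with

$$x_{y_0^\pm}=f'(m_\pm),\qquad q=\min\Big\{\frac16,\frac{1-\gamma}{3m_+}\Big\},\qquad d_0=\frac{\gamma\rho q}{2},$$

and $\rho$ defined by (3). Then $\rho\le1/2$, $e_0=0$, and (N3) holds. Lemma 2 gives

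$$\mathrm{Err}(k)\ge\frac{\gamma Hq\,c\,(m_+-m_-)}{4\,(f'(m_+)-f'(m_-))}.\tag{4}$$

### A.3 The Selection Construction

Let $\pi$ always take action $+1$ and $\pi'$ always take action $-1$. There is one block, which leads only to absorbing states, and action $-1$ in it leads to $\ominus$. The pair $(s_0,-1)$ is a self-loop with reward $r_0$. Action $-1$ has zero reward elsewhere.

The policy $\pi'$ has the same value at every absorbing state outside $s_0$, so its critic does not vary across the block. Also $|f(w)-f(1)|\le B|w-1|$, so any two regularization terms differ by at most $4\alpha B\le1/4$.

Consider two such MDPs in which $|\mathbb E_{d^\pi}r|\le9/16$, with regularized returns $J_1,J_2$ for $\pi$. A common $r_0\in[-1,1]$ makes $J(\pi')=(J_1+J_2)/2$. In Lemma 1 we may therefore take $\Delta=|J_1-J_2|/2$.

**Lemma 3.** *Let $\lambda_1,\lambda_2$ be finitely supported probability measures on $I$ whose moments agree up to order $k$, and suppose $m=\int g\,d\lambda_2>0$. Suppose that for each $t\in[3/4,5/4]$ there is $c(t)$ with $tu+c(t)\in I$ on $\operatorname{supp}\lambda_1$ and $\int g(tu+c(t))\,d\lambda_1=m$. Then, with $q=\min\{1/6,(1-\gamma)/m\}$,*

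$$\mathrm{Reg}(k)\ge\frac{\alpha q}{8}\int f_*\,d(\lambda_2-\lambda_1).$$

*Proof.* In MDP $i$, type $u$ has mass $q\lambda_i(u)$. Under action $+1$ it moves to $\oplus,\ominus$ with probabilities $\frac12\pm\varkappa u$. Put $x(u)=u$ in MDP 2 and $x(u)=tu+c(t)$ in MDP 1.

From $(s_0,+1)$, move to type $u$ with probability $q\lambda_i(u)g(x(u))/(2\gamma(1-\gamma))$, and otherwise to $\ominus$. The ratio at $(u,+1)$ is then $g(x(u))$, and both MDPs enter the block with the same probability.

In both MDPs, give $(\oplus,+1)$ and $(\ominus,+1)$ the rewards $\pm\frac12+\alpha f'(w)$, using the ratios of MDP 2. The coarse tuples have the same law by moment matching. In MDP 2, the critic equals $\pm H/2$ at these pairs and $0$ at every $(u,+1)$.

In MDP 1, write $\nu_\pi(\oplus,+1)-\nu_\pi(\ominus,+1)=Ht'$. Then $|t'-1|\le4\alpha B\le1/4$, and

$$\nu_\pi(u,+1)=\text{constant}+\alpha(t'-t)u.$$

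The number $c(t)$ is unique by strict monotonicity, and so is continuous in $t$ by compactness. Thus $t\mapsto t'$ is a continuous map of $[3/4,5/4]$ into itself. Choose a fixed point. The critic then does not vary across the block.

Let $\nu_2$ be the critic of $\pi$ in MDP 2. Its residual at $(u,+1)$ equals $u$ in both MDPs, and its other residuals agree between them. Hence

$$J_1\le J^{\text{MDP 1}}_{f_*}(\pi,\nu_2)=J_2-\frac{\alpha q}{2}\int f_*\,d(\lambda_2-\lambda_1).$$

Lemma 1 finishes the proof. ∎

### A.4 Polynomial Estimators

By (2), $\|\nu_\pi\|_\infty\le2H$, so we discard larger members of $\mathcal V$. Each next state gives a bounded unbiased estimate of every $x_\nu(s,a)$. Using distinct next states for distinct factors, we can estimate without bias any polynomial of degree at most $k$ in the residuals, multiplied by a known bounded function.

Let $\xi$ be the largest error among the finitely many empirical averages an estimator uses. By Hoeffding's inequality and a union bound, $\xi\to0$ in probability, uniformly over instances. We clip gradient estimates to $[-2H,2H]$, so both losses are bounded and events of vanishing probability do not affect the floors.

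Identity (1) gives

$$(1-\gamma)\,\mathbb E_0[\nu-\nu_\pi]=-\alpha\,\mathbb E[w(x_\nu-x^*)].\tag{5}$$

Let $\phi$ be convex and differentiable, with $\phi=f_*$ on $I$. Put $D(y,x)=\phi(y)-\phi(x)-\phi'(x)(y-x)\ge0$. By (5),

$$J_\phi(\pi,\nu)=J(\pi)+\alpha\,\mathbb ED(x_\nu,x^*).\tag{6}$$

Suppose $F$ is a polynomial of degree at most $k$ with $F\ge\phi$ on $\mathbb R$. By (6), $\min_{\nu\in\mathcal V}J_F(\pi,\nu)$ lies between $J(\pi)$ and $J(\pi)+\alpha\max_I(F-\phi)$. Maximizing its empirical version over $\Pi$ shows that

$$\mathrm{Reg}(k)\le\alpha\max_I(F-\phi).\tag{7}$$

For gradients we use advantages. Write $\bar h(s)=\sum_a\pi(a|s)h(s,a)$ and $A_h=h-\bar h$.

**Lemma 4.** *For every $h$, $\|A_h\|_\pi\le2\sqrt H\,\|h-\gamma Ph\|_\pi$.*

*Proof.* Put $v=h-\gamma Ph$. Jensen's inequality and (1), applied to $\bar h^2$, give $\|\gamma Ph\|_\pi^2\le\gamma\|\bar h\|_\pi^2$. Hence $\|h\|_\pi\le\|v\|_\pi/(1-\sqrt\gamma)\le2H\|v\|_\pi$. Also,

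$$\|A_h\|_\pi^2=\|h\|_\pi^2-\|\bar h\|_\pi^2\le\|h\|_\pi^2-\|h-v\|_\pi^2\le2\|h\|_\pi\|v\|_\pi.\qquad∎$$

For a selected critic $\hat\nu$, write $\hat x=x_{\hat\nu}$ and $\hat A=A_{\hat\nu}$. Lemma 4 gives

$$\|A_{\nu_\pi}\|_\pi\le4\sqrt H,\qquad\|\hat A-A_{\nu_\pi}\|_\pi\le2\alpha\sqrt H\,\|\hat x-x^*\|_\pi.\tag{8}$$

Given a polynomial $F_1$ of degree at most $k$, let $\hat G$ be the empirical estimate of $\mathbb E[F_1(\hat x)\hat A\psi]$. Since $\bar\psi=0$, we have $G=\mathbb E[wA_{\nu_\pi}\psi]$. Therefore

$$|\hat G-G|\le\xi+\mathbb E\big[|F_1(\hat x)-w|\,|\hat A|\big]+2\alpha\sqrt H\,\|\hat x-x^*\|_\pi.\tag{9}$$

### A.5 Proof of Theorem 1

**Gradient.** The function $g$ is not a polynomial of degree at most $k-1$ on $I$. So it has a nonzero divided difference at some $k+1$ interior points. Normalizing the positive and negative parts of this divided difference gives $\lambda_\pm$ with $k-1$ matching moments and $\int g\,d\lambda_+>\int g\,d\lambda_-$.

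For small $c$, depending only on $f,W,k$, inequality (4) applies. Since $Hq\ge1/(3W)$, the resulting bound is independent of $\alpha$ and $\gamma$.

**Selection.** Some interior point $x_0\in I$ has no neighborhood on which $f_*$ is a polynomial of degree at most $k$. Otherwise the local polynomials would agree on overlaps, and $f_*$ would be one such polynomial on $I$.

Take $\delta>0$ with $[x_0-4\delta,x_0+4\delta]\subset I$. A nonzero divided difference at $k+2$ points within $\delta$ of $x_0$ gives $\lambda_1,\lambda_2$ with $k$ matching moments and $\int f_*\,d(\lambda_2-\lambda_1)>0$.

For $t\in[3/4,5/4]$ and $|c'|\le9\delta/4$, the points $x_0+t(u-x_0)+c'$ lie in $I$. At the two extreme values of $c'$, they lie below $x_0-\delta$ and above $x_0+\delta$, respectively. The intermediate value theorem supplies $c(t)$. Lemma 3 applies, with $q\ge(1-\gamma)/W$.

**One next state.** Use the setting of Section A.3, with a third absorbing state $Z$ of arbitrarily small data mass. The block has two types of mass $1/12$ each, and $(s_0,+1)$ always leads to the first. Their ratios under action $+1$ are $m=24\gamma(1-\gamma)\le6$ and $0$.

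In MDP $\varsigma\in\{\pm1\}$, action $+1$ sends the two types to $(\oplus,\ominus,Z)$ with probabilities

$$\Big(\frac12+\frac\varsigma8,\ \frac12-\frac\varsigma8,\ 0\Big)\qquad\text{and}\qquad\Big(\frac14-\frac\varsigma8,\ \frac14+\frac\varsigma8,\ \frac12\Big).$$

Give $(\oplus,+1)$ and $(\ominus,+1)$ the rewards $\pm1/2$. Let $o=\oplus$ if $\varsigma=1$ and $o=\ominus$ otherwise. By (2), the critic agrees on the two types exactly when

$$\nu_\pi(Z,+1)=\nu_\pi(o,+1)-\frac{2\alpha}{\gamma}\big(f'(m)-f'(0)\big).$$

We enforce this by setting $r(Z,+1)=\nu_\pi(Z,+1)/H+\alpha f'(0)$, whose magnitude is at most $9/16+1/4+1/16<1$.

The average of the two transition vectors does not depend on $\varsigma$. So for $k=1$, the coarse tuples differ only when $(Z,+1)$ is the logged pair. The returns are $\varsigma\gamma^2/8$, and the regularization terms agree by symmetry. Letting the mass of $Z$ tend to zero in Lemma 1 gives $\mathrm{Reg}(1)\ge\gamma^2/16\ge1/64$.

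**Two next states.** Extend $f_*|_I$ by its tangent lines to obtain $\phi$. This function is Lipschitz, so some quadratic lies above it. Apply (7). ∎

### A.6 Proof of Theorem 2

Theorem 1 covers $k<p$, so let $k\ge p$. With $F_1=g$ on $I$, inequality (9) reduces gradient estimation to showing

$$\mathbb E|F_1(\hat x)-w|\to0,\qquad\|\hat x-x^*\|_\pi\to0\tag{10}$$

uniformly as $\xi\to0$.

**Polynomial $f_*$.** Take $F=\phi=f_*$ and $F_1=g$. Then $\mathrm{Reg}(k)=0$ by (7). By (6), the empirical minimizer of $J_F$ satisfies $\mathbb ED(\hat x,x^*)\le2\xi/\alpha$.

All residuals lie in a fixed compact interval. There $g$ is Lipschitz, and $D$ is continuous and positive off the diagonal. This gives (10), and covers $|x|^p/p$ for even $p$.

**Odd $p$.** The polynomial $x^p/p$ is not convex, so we compare critics in pairs. Define

$$R(y,x)=x^{p-1}(y-x)+x(y-x)^2\sum_{i+j=(p-3)/2}x^{2i}y^{2j}.$$

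Multiplying the sum by $y^2-x^2$ gives $y^{p-1}-x^{p-1}$. It follows that $R(y,x)=-R(x,y)$. Hence

$$C(\nu,\nu')=\frac{1-\gamma}{\alpha}\,\mathbb E_0[\nu-\nu']+\mathbb ER(x_\nu,x_{\nu'})$$

is antisymmetric, and it is estimable because $R$ has degree $p$. By (5) and $x^*\ge0$,

$$C(\nu,\nu_\pi)\ge\mathbb E\big[(x^*)^{p-2}(x_\nu-x^*)^2\big]\ge0.$$

Choose $\hat\nu$ to minimize the empirical version of

$$\max\Big\{\max_{\nu'\in\mathcal V}C(\nu,\nu'),\ \big|\mathbb Ex_\nu^{p-1}-1\big|\Big\}.$$

The population value is zero at $\nu_\pi$, so it is at most $2\xi$ at $\hat\nu$. Thus $\|\hat x-x^*\|_\pi^2\le2B\xi$.

The function $F_1(x)=x^{p-1}$ is convex, so $(w-\hat x^{p-1})_+\le(p-1)(x^*)^{p-2}|\hat x-x^*|$. By Cauchy–Schwarz,

$$\mathbb E|\hat x^{p-1}-w|=\mathbb E[\hat x^{p-1}-w]+2\,\mathbb E(w-\hat x^{p-1})_+\le2\xi+2(p-1)\sqrt{2B^{p-2}\xi}.$$

This proves (10).

Finally, $\hat x^p-(x^*)^p=\hat x(\hat x^{p-1}-w)+w(\hat x-x^*)$. Together with (5) and (10), this shows $J_{x^p/p}(\pi,\hat\nu)\to J(\pi)$. Estimating this quantity for each policy gives $\mathrm{Reg}(k)=0$. ∎

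### A.7 Proof of Theorem 3: Lower Bounds

From now on $p$ is not an integer, and $M=\lfloor p\rfloor$.

**Lemma 5.** *For every $k$, there are $z\asymp B/k^2$ and finitely supported probability measures $\lambda,\lambda'$ on $[z,B/4]$ whose moments agree up to order $k$, such that:*

- *(a) both measures give $(u-z)^\beta$ an integral of at most $(z/2)^\beta$;*
- *(b) $|\int u^s\,d(\lambda-\lambda')|\gtrsim z^s$ for $s\in\{\beta,p\}$.*

*Proof.* The polynomial $T(x)=T_k(1-2x)$ has zeros $b_j=\sin^2((2j-1)\pi/4k)$. They satisfy $b_j\asymp j^2/k^2$, $b_j\ge1/(4k^2)$, and $|T'(b_j)|\ge k/\sqrt{b_j}$. Put

$$a=\frac1{8Mk^2},\qquad\omega(x)=T(x)\prod_{i=0}^M(x-ia),\qquad\mu=a^M\sum_{\omega(x)=0}\frac{\delta_x}{\omega'(x)}.$$

As a divided difference, $\mu$ annihilates polynomials of degree at most $k+M-1$.

Markov's inequality $|T'|\le2k^2$ gives $3/4\le T\le1$ on $[0,Ma]$. So the weights at the points $ia$ have magnitude $\asymp1$. Since $b_j\ge2Ma$, the weight at $b_j$ has magnitude $\lesssim j^{-2M-1}$. Thus $|\mu|$ has mass $\asymp1$, and $\int x^\beta\,d|\mu|\lesssim a^\beta$ because $\beta<M$.

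Normalize the positive and negative parts of $\mu$, and translate them by $z=Ka$. A large constant $K=K(p)$ ensures (a).

For (b), let $l=\lceil s\rceil\le M+1$. For $x>0$ we have

$$x^s=C_s\int_0^\infty\frac{x^lt^{s-l}}{x+t}\,dt,\qquad C_s>0.$$

The function $x^l/(x+t)$ differs from $(-t)^l/(x+t)$ by a polynomial of degree at most $M$. Partial fractions give $\int(x+v)^{-1}d\mu=-a^M/\omega(-v)$ for $v>0$. Since $\omega$ has constant sign on the negative axis,

$$\Big|\int(x+z)^s\,d\mu\Big|=C_s\int_0^\infty\frac{a^Mt^s}{|\omega(-t-z)|}\,dt.$$

For $t\in[a,2a]$, the bound $T(-v)\le e^{2k\sqrt v}$ shows that the denominator is $\lesssim a^{M+1}$. The integral is therefore $\gtrsim a^s$. Finally, rescale all points by $B/(4(1+K))$. ∎

**Selection.** Order the measures as $\lambda_1,\lambda_2$ so that $\int f_*\,d(\lambda_2-\lambda_1)\gtrsim z^p$. The number $m=\int g\,d\lambda_2$ lies in $[z^\beta,(B/4)^\beta]$, and $m\asymp z^\beta\asymp\tau/H$ by (a).

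For $t\in[3/4,5/4]$ and $c'\in[0,B/4]$, the points $t(u-z)+c'$ lie in $I$. The integral of $g$ at these points under $\lambda_1$ is at most $m$ when $c'=0$, by (a), and at least $m$ when $c'=B/4$. Lemma 3 therefore applies with $q\asymp1$, giving

$$\mathrm{Reg}(k)\gtrsim\alpha z^p\asymp\alpha W^{p/\beta}k^{-2p}.$$

**Gradient without relays.** Order the measures as $\lambda_\pm$ so that $\int g\,d(\lambda_+-\lambda_-)\gtrsim z^\beta$. Take $c=\epsilon z$. On their supports, $(u+c)^\beta\le(1+\epsilon)^\beta u^\beta$. So a small constant $\epsilon=\epsilon(p)$ gives

$$m_+-m_-\asymp m_\pm\asymp c^\beta\asymp\tau/H,\qquad4c\le f'(m_+)-f'(m_-)\lesssim c.\tag{11}$$

Now (4) yields $\mathrm{Err}(k)\gtrsim\tau$. This is the claim for $p<2$.

**Gradient with relays.** Let $p>2$, so $\beta>1$. Measure residuals in units of $H^{-1/\beta}$ and occupancies in units of $1/H$. In these units:

- $g(x)=x^\beta$ as before, and $I\supset[0,16^{1/\beta}]$;
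- the occupancy budget in (N3) is $1/2$, and the factor $H$ disappears from Lemma 2;
- by (11), $m_+-m_-\asymp m_\pm\asymp c^\beta\asymp\tau$.

Let $\sigma>0$ be a small constant, fixed below. Until then, implied constants do not depend on $\sigma$. Let $L$ be the largest integer with $4^Lc^{\beta-1}\le\sigma$. For $0\le j\le L$, set

$$\varepsilon_j=\frac1{(j+1)^2},\qquad\sigma_j=4^{-j}\sigma,\qquad v_j=2^{j-L}\,\frac{4c}{\gamma},\qquad x_{y_j^-}=1,\qquad x_{y_j^+}=1+v_j.$$

Choosing $\tau_0$ small after $\sigma$ ensures $L\ge1$, $v_j\le1$ and $x_{y_j^+}\in I$.

Attach a source of mass $1/8$ and strength $1/4$ to pair $L$, so that (3) holds. Its types of sign $\pm$ have total occupancy $o_L^\pm=m_\pm/16$. Define imbalances by

$$i_L=o_L^+-o_L^-,\qquad i_j=\frac{2\,i_{j+1}}{(1+\varepsilon_j)^2}.$$

Since $\sum_j\varepsilon_j<\infty$,

$$i_j\asymp2^{L-j}c^\beta,\qquad i_j/v_j\asymp\sigma_j.\tag{12}$$

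*The relays.* For each $j<L$, add a block with two types $(j,\pm)$, each with $u_t=0$ and mass $\kappa\varepsilon_j$. The constant $\kappa\le1/64$ is chosen, using (12), so that $\kappa c^\beta\le i_j$ for all $j$.

Put $\rho_j=(1+\varepsilon_j)/2$. Type $(j,\pm)$ moves to $y_j^\pm$ with probability $1/4$ and to $y_{j+1}^\mp$ with probability $\rho_j/4$. The exchange swaps the two types, so (N4) holds. Condition (N1) requires

$$x_{j,+}-x_{j,-}=\delta_j:=\frac\gamma4(\rho_jv_{j+1}-v_j)=\frac\gamma4\,\varepsilon_jv_j\le c.$$

Choose $x_{j,-}\ge0$ so that the occupancies $o_j^\pm=\kappa\varepsilon_jx_{j,\pm}^\beta$ differ by $i_j$. This is possible because their difference is at most $i_j$ at $x_{j,-}=0$, and is unbounded as $x_{j,-}\to\infty$.

By convexity, $i_j\ge\kappa\varepsilon_j\delta_jx_{j,+}^{\beta-1}$. With $\chi_j=(\sigma_j/\varepsilon_j^2)^{1/(\beta-1)}$, this gives

$$x_{j,+}\lesssim\chi_j,\qquad o_j^\pm\le\frac{i_jx_{j,+}}{\delta_j}\lesssim\frac{\sigma_j\chi_j}{\varepsilon_j}.\tag{13}$$

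The last bound on $o_j^\pm$ also holds for $j=L$, because $c^{\beta-1}\le\sigma_L$ and $c\le\chi_L$.

*The flow equations.* The blocks send $y_j^\pm$ the occupancy $\frac\gamma4(o_j^\pm+\rho_{j-1}o_{j-1}^\mp)$, where terms with index $-1$ are zero. Define

$$d_j=\frac\gamma4\cdot\frac{i_j-\rho_{j-1}i_{j-1}}{(1+v_j)^\beta-1}.$$

Then $e_j$ does not depend on the sign. For $j\ge1$ we have $\rho_{j-1}i_{j-1}=i_j/(1+\varepsilon_{j-1})$. So (12) gives $d_j\asymp\varepsilon_j\sigma_j$ for all $j$.

By (13), the occupancy sent to $y_j^-$ is $\lesssim d_j\chi_j/\varepsilon_j^2$. Geometric decay dominates powers of $j+1$, so

$$\sup_j\chi_j/\varepsilon_j^2\lesssim\sigma^{1/(\beta-1)}.$$

For small $\sigma$, it follows that every $e_j\ge0$ and every relay residual is at most $1$. The total data mass is at most $1/8+4\kappa+O(\sigma)$, and the total occupancy is $O(\sigma)$. Fixing $\sigma=\sigma(p)$ small therefore gives (N2) and (N3).

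Lemma 2 and (12) now yield

$$\mathrm{Err}(k)\ge\frac{\gamma^2}{8}\,i_0\asymp2^Lc^\beta\asymp c^{(\beta+1)/2}\asymp\tau^{p/(2\beta)}=(HW)^{p/(2p-2)}k^{-p}.\qquad∎$$

### A.8 Proof of Theorem 3: Upper Bounds

Take $\phi(x)=x_+^p/p$. We may assume $\tau_0\le1$ is small enough that $k\ge4M$.

**Lemma 6.** *There are $\eta\asymp B^pk^{-2p}$ and polynomials $F,F_1,\Lambda$ of degree at most $k$ such that, on all of $\mathbb R$,*

$$\Lambda\ge1,\qquad\phi+\eta\Lambda\le F\le\phi+3\eta\Lambda,\qquad|F_1-\phi'|\lesssim\eta^{\beta/p}\Lambda.$$

*Moreover, $\Lambda\le3$ on $I$, and $B^\beta y^2\lesssim B\eta\,\Lambda(y)$ for $|y|\ge2B$.*

*Proof.* By homogeneity, take $B=1$. Let $\ell=\lfloor k/(2M)\rfloor\ge2$ and $\vartheta=p-M\in(0,1)$. Define

$$S(x)=\frac{1-T_\ell(1-2x)}{2\ell^2x}=\prod_{j=1}^{\ell-1}\Big(1-\frac{x}{\sin^2(\pi j/\ell)}\Big),\qquad U=S^M,\qquad\Lambda=1+U^2+(\ell^2x)^{2M}U^2.$$

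On $[0,1]$, both $S$ and $\ell^2xS$ lie in $[0,1]$, so $\Lambda\le3$. For $|x|\ge2$, the product shows $|S|\ge1$, so $\Lambda\ge\ell^{2p}x^2$.

The product also shows that $\tilde U(t)=U(-t)$ is increasing and convex for $t\ge0$, with $\tilde U(2t)\le\tilde U(t)^2$ and $\tilde U(t)\ge1+\ell^2t/10$. In particular,

$$\int_0^\infty\frac{t^{\vartheta-1}}{\tilde U(t)}\,dt\lesssim\ell^{-2\vartheta}.\tag{14}$$

Consider

$$Q(x)=\frac{\sin\pi\vartheta}{\pi}\int_0^\infty\frac{x\,t^{\vartheta-1}}{x+t}\Big(1-\frac{U(x)}{U(-t)}\Big)\,dt.$$

The integrand is a polynomial in $x$ with integrable coefficients, so $Q$ is a polynomial of degree at most $\deg U$. We claim that

$$|Q(x)-x_+^\vartheta|\lesssim\ell^{-2\vartheta}\big(|U(x)|+U(x)^2\big)\qquad\text{for all }x\in\mathbb R.\tag{15}$$

For $x\ge0$, dropping the factor in parentheses from $Q$ gives exactly $x^\vartheta$. The difference is then bounded by (14).

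For $x=-s<0$,

$$|Q(-s)|\lesssim s\int_0^\infty\frac{t^{\vartheta-1}}{\tilde U(t)}\cdot\frac{\tilde U(t)-\tilde U(s)}{t-s}\,dt.$$

The range $t\ge2s$ contributes $\lesssim s^\vartheta\lesssim\ell^{-2\vartheta}\tilde U(s)$. For $t\le2s$, convexity bounds the difference quotient by $\tilde U(2s)/s\le\tilde U(s)^2/s$, and (14) applies. This proves (15).

Multiplying (15) by $|x|^i$, for $i\in\{M-1,M\}$, gives

$$|x^iQ(x)-x_+^{i+\vartheta}|\lesssim\ell^{-2(i+\vartheta)}\Lambda(x).$$

Take $F_1=x^{M-1}Q$ and $F=x^MQ/p+2\eta\Lambda$, where $\eta$ is a large constant multiple of $\ell^{-2p}$. All degrees are at most $2M\ell\le k$. ∎

**Selection.** Inequality (7) gives $\mathrm{Reg}(k)\le9\alpha\eta$, as claimed.

**Gradient.** Let $\hat\nu$ minimize the empirical $J_F$, and work on the event $\xi\le\alpha\eta/2$. Comparing $\hat\nu$ with $\nu_\pi$ and using (6) gives

$$\mathbb ED(\hat x,x^*)+\eta\,\mathbb E\Lambda(\hat x)\le10\eta.\tag{16}$$

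We bound the two remaining terms of (9). Both bounds use the elementary inequality

$$|a^s-b^s|\ge\min\{1,s\}\max\{a,b\}^{s-1}|a-b|\qquad(a\ne b,\ a,b\ge0,\ s>0).\tag{17}$$

*The critic term.* For $x\in I$ and $|t|\le2B$, we have $|t_+^\beta-x^\beta|\gtrsim x^\beta|t-x|/B$. This follows from (17) when $t\ge0$, and is immediate when $t<0$.

Integrating in $t$ gives $x^\beta(y-x)^2\lesssim B\,D(y,x)$ for $|y|\le2B$. For $|y|\ge2B$, Lemma 6 gives $x^\beta(y-x)^2\lesssim B\eta\Lambda(y)$. By (16), $\|\hat x-x^*\|_\pi^2\lesssim B\eta$. Since $\alpha B\le1$,

$$\alpha\sqrt H\,\|\hat x-x^*\|_\pi\lesssim\sqrt{HW}\,k^{-p}\le\tau^{\min\{1,\,p/(2\beta)\}}.\tag{18}$$

By (8), we also obtain $\|\hat A\|_\pi^2\lesssim H$.

*The ratio term.* Put $\hat w=\hat x_+^\beta$ and $\Delta=|\hat w-w|$. Since $|\hat A|\le4H$, Lemma 6 and (16) give

$$\mathbb E\big[|F_1(\hat x)-\hat w|\,|\hat A|\big]\lesssim H\eta^{\beta/p}\asymp\tau.$$

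It remains to bound $\mathbb E[\Delta|\hat A|]$. Abbreviate $D=D(\hat x,x^*)$. By conjugacy,

$$D\ge D(\hat x_+,x^*)=\int_{\hat w}^{w}\big(t^{1/\beta}-\hat w^{1/\beta}\big)\,dt\gtrsim\Delta^2(w+\Delta)^{1/\beta-1}.$$

The last step applies (17) on the half of the interval farther from $\hat w$.

If $p<2$, this implies $\Delta\lesssim D^{\beta/p}$. Jensen's inequality and (16) then give $\mathbb E[\Delta|\hat A|]\lesssim H\eta^{\beta/p}\asymp\tau$.

If $p>2$, separating the cases $\Delta\ge w$ and $\Delta<w$ gives $\Delta\lesssim D^{\beta/p}+(w^{1-1/\beta}D)^{1/2}$. The first term again contributes $\lesssim\tau$. For the second, Jensen's inequality gives

$$\mathbb E\big[w^{1-1/\beta}\hat A^2\big]\le(4H)^{2/\beta}\big(\|\hat A\|_\pi^2\big)^{1-1/\beta}\lesssim H^{p/\beta}.$$

By Cauchy–Schwarz, it contributes $\lesssim(\eta H^{p/\beta})^{1/2}\asymp\tau^{p/(2\beta)}$.

Substituting these bounds and (18) into (9), and letting $n\to\infty$, gives $\mathrm{Err}(k)\lesssim\tau^{\min\{1,\,p/(2\beta)\}}$. This matches Section A.7. ∎
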